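# On the co-derivative of the normal cone mapping to a random polyhedron and M-stationarity under arbitrary distributions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Henrion and Römisch expressed the co-derivative of the normal cone mapping to a polyhedron through pairs of index sets. They used this formula to obtain M-stationarity conditions for an electricity market with finitely many demand scenarios. For nonatomic distributions, Mordukhovich's normal cone in Lebesgue spaces is known to lose the sign conditions of the formula. We show that the formula, read with random index sets, describes exactly the denting points of the minimal weakly compact convex sets that certify first order optimality. This holds on every probability space and without linear independence. It follows that solutions of stochastic equilibrium problems with equilibrium constraints (EPECs) over random polyhedra are M-stationary in almost every scenario, provided that the data are locally Lipschitz, the equilibrium mapping is Gâteaux differentiable and the constraints are calm. The convex strategy sets may be infinite-dimensional, and the objectives and the equilibrium mapping may couple the scenarios. For a lossless spot market with bounded, uniformly convex quadratic bids, we verify calmness on every network and at every feasible point.

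**Keywords:** Co-derivative, random polyhedron, M-stationarity, denting point, stochastic EPEC, electricity markets.

## 1 Introduction

Let $(\Omega,\mathcal F,\mathbb P)$ be a probability space, which we may take to be complete. Let
$$C(\omega)=\{z\in\mathbb R^n\mid A(\omega)z\le b(\omega)\}$$
be a polyhedron with measurable data. We study the stochastic equilibrium problem with equilibrium constraints
$$\min_{x^i,z}\big\{f_i(x^i,z)\ \big|\ x^i\in X_i,\ \ 0\in F(x,z)(\omega)+N_{C(\omega)}(z(\omega))\ \text{a.s.}\big\}\quad(i=1,\dots,N).\tag{SEPEC}$$
Player $i$ chooses $x^i$ in a convex subset $X_i$ of a Banach space, and $x=(x^1,\dots,x^N)$. The common response $z$ and the values of $F$ belong to $L^s(\Omega;\mathbb R^n)$, where $1<s<\infty$. The conjugate exponent is denoted by $s'$. A pair $(\bar x,\bar z)$ is a solution if each $(\bar x^i,\bar z)$ is a local minimizer of the $i$-th problem, with the other decisions $\bar x^{-i}$ held fixed.

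For smooth problems in finite dimensions, Outrata [13] gave necessary conditions in terms of Mordukhovich's co-derivative $D^*N_C$. Points satisfying them are called M-stationary. Henrion and Römisch [10, Proposition 3.2], building on Dontchev and Rockafellar [2], made these conditions explicit for an arbitrary polyhedron. Since a finite product of polyhedra is a polyhedron, their result covers finitely many scenarios. We remove this restriction and obtain the following conditions.

**Theorem 1.1** *Let $(\bar x,\bar z)$ be a solution to (SEPEC). Assume that $F$ and the $f_i$ are Lipschitz near this point, that $F$ is Gâteaux differentiable there, and that the multifunctions*
$$M_i(u):=\{(x^i,z)\mid x^i\in X_i,\ \ u\in F(x^i,\bar x^{-i},z)+N_{C}(z)\ \text{a.s.}\}\qquad(u\in L^s)\tag{1}$$
*are calm at $(0,\bar x^i,\bar z)$. Then, for each $i$, there are $(g^i_x,g^i_z)\in\partial f_i(\bar x^i,\bar z)$ and $\bar v^i\in L^{s'}(\Omega;\mathbb R^n)$ such that*
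$$0\in g^i_x+\nabla_{x^i}F(\bar x,\bar z)^*\bar v^i+N_{X_i}(\bar x^i)\tag{2}$$
*and, for almost every $\omega$,*
$$0\in\big(g^i_z+\nabla_zF(\bar x,\bar z)^*\bar v^i\big)(\omega)+D^*N_{C(\omega)}\big(\bar z(\omega),-F(\bar x,\bar z)(\omega)\big)\big(\bar v^i(\omega)\big).\tag{3}$$

Calmness means that, for some $c$ and all small $u$, the points of $M_i(u)$ in a fixed neighborhood of $(\bar x^i,\bar z)$ have distance at most $c\|u\|$ from $M_i(0)$. For $\partial f_i$ one may take any weak\* compact convex set whose support function majorizes the upper Dini derivative of $f_i$. Examples are Clarke's generalized gradient and, if it exists, the Gâteaux derivative. In finite dimensions, each of the two alternative hypotheses of [10, Theorem 1.1] implies calmness.

The formula of [10] has been extended to finitely many inequalities in reflexive spaces [8] and, under qualification conditions, to nonlinear inequalities [5, 9]. A continuum of scenarios poses a different difficulty. Mehlitz and Wachsmuth [11, 12] showed that, on a nonatomic space, Mordukhovich's normal cone to a pointwise defined set contains the convex hull of the pointwise limiting normals. The usual calculus therefore gives (3) only without its sign conditions. They also described pointwise the smaller cone formed with norm limits. However, the usual proofs produce multipliers as weak limits and do not place them in this smaller cone.

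We know of two settings in which scenario-wise conditions have been obtained. Xu and Ye [17] treat two-stage problems with a finite-dimensional first stage decision, an expected value objective, and equilibrium problems that do not interact across scenarios. The closest work is that of Harder and Wachsmuth [7] on a class of programs with complementarity constraints in Lebesgue spaces, where $C$ is an orthant. Following Harder [6], they construct an M-stationary multiplier from convex combinations of multipliers of auxiliary linear problems. The idea of searching inside such a convex set is theirs.

This paper has three aims. The first is Theorem 3.3, our main result. It identifies the cone of [10], on any probability space, with the set of denting points of certain minimal convex sets, and it shows that no smaller closed set can take its place in certifying optimality. To our knowledge, this description is new even for a single polyhedron. The second aim is to deduce Theorem 1.1. The third is to apply it to the spot market of [10], allowing arbitrary demand distributions, cyclic networks, binding capacities, private information and risk aversion. The existence of equilibria is not addressed.

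## 2 A spot market with random demand and scenario-dependent bids

We use the lossless network of [10]. It has $N$ nodes, $m$ lines and incidence matrix $B$. For a random demand vector $d$, the feasible generations $q$ and flows $y$ form the polyhedron
$$G(\omega)=\{(q,y)\in\mathbb R^{N+m}\mid q+By\ge d(\omega),\ 0\le q\le\hat q,\ -\hat y\le y\le\hat y\},$$
which is assumed to be nonempty almost surely. Generator $i$ has true costs $\gamma_iq_i+\delta_iq_i^2$ and bids the costs $\alpha_iq_i+\beta_iq_i^2$. In each scenario the system operator minimizes the total bid cost over $G(\omega)$, so that
$$0\in\begin{pmatrix}\alpha+2[\operatorname{diag}\beta]q\\0\end{pmatrix}+N_{G(\omega)}(q,y)\quad\text{a.s.}\tag{4}$$
Generators are paid their marginal bids. The loss of generator $i$ is therefore
$$\ell_i=(\gamma_i-\alpha_i)q_i+(\delta_i-2\beta_i)q_i^2 .$$

We let $(\alpha_i,\beta_i)$ range over a convex set $X_i\subseteq L^2(\Omega;\mathbb R^2)$ whose elements satisfy
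$$|\alpha_i|\le\hat\alpha,\qquad 0<\check\beta\le\beta_i\le\hat\beta\qquad\text{a.s.}\tag{5}$$
with fixed constants. The bids in [10] are deterministic. Bids that depend only on the local demand $d_i$ model private information. One may also require them to be monotone in $d_i$, or bound their mean.

Given continuous convex functionals $\mathcal R_i:L^2\to\mathbb R$, such as the expectation or the conditional value-at-risk, the generators solve
$$\min\{\mathcal R_i(\ell_i)\mid(\alpha_i,\beta_i)\in X_i,\ (q,y)\text{ satisfies (4)}\}\qquad(i=1,\dots,N).\tag{6}$$

This is an instance of (SEPEC) with $s=2$, $z=(q,y)$ and $C=G$. All variables take values in a fixed box. We may therefore multiply the polynomials in (4) and in $\ell_i$ by a smooth cutoff function that equals one near this box, without changing (1) or (6). The resulting superposition operators are Lipschitz on $L^2$ and, by dominated convergence, Gâteaux differentiable.

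## 3 The co-derivative formula for a random polyhedron

Let $Z$ be a Banach space and $Y$ a closed subspace of its dual.

**Definition 3.1** An element $\eta\in Y$ is an *$\varepsilon$-normal* to a closed set $\mathcal S\subseteq Z$ at $w\in\mathcal S$ if
$$\limsup_{w'\to w,\ w'\in\mathcal S}\frac{\langle\eta,w'-w\rangle}{\|w'-w\|}\le\varepsilon .$$
The *strong limiting normal cone* $N^{\rm str}_{\mathcal S}(w^0)$ consists of those $\eta$ that are $\varepsilon_k$-normals at $w_k$ for some sequences $\varepsilon_k\downarrow0$ and $w_k\to w^0$.

In finite dimensions this is Mordukhovich's normal cone $N_{\mathcal S}(w^0)$. The relation $r\in D^*N_C(z,v)(h)$ then means $(r,-h)\in N_{\operatorname{gph}N_C}(z,v)$.

**Definition 3.2** Let $\mathcal T\subseteq Z$ be a closed cone, not necessarily convex. A nonempty, convex, weakly compact set $\mathcal D\subseteq Y$ is a *normal set* of $\mathcal T$ if
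$$\min_{\eta\in\mathcal D}\langle\eta,w\rangle\le0\qquad\forall w\in\mathcal T.$$
It is *minimal* if no proper subset is a normal set.

Equivalently, the support function of $-\mathcal D$ attains its minimum over $\mathcal T$ at the origin. This is how normal sets arise from optimization problems. Every normal set contains a minimal one. Indeed, by weak compactness the intersection of a chain of normal sets still meets each half-space $\{\langle\cdot,w\rangle\le0\}$ with $w\in\mathcal T$, so Zorn's lemma applies.

A point $\eta\in\mathcal D$ is a *denting point*, written $\eta\in\operatorname{dent}\mathcal D$, if
$$\eta\notin\overline{\operatorname{conv}}\,\big(\mathcal D\setminus\mathbb B_\varepsilon(\eta)\big)\qquad\forall\varepsilon>0.$$
Denting points are extreme points. By the theorem of Lindenstrauss and Troyanski (see [1, Chapter 3]), a weakly compact convex subset of a Banach space is the closed convex hull of its strongly exposed points. These are denting points, so
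$$\mathcal D=\overline{\operatorname{conv}}\,(\operatorname{dent}\mathcal D).\tag{7}$$

We now take $Z=L^s(\Omega;\mathbb R^{2n})$ and $Y=L^{s'}(\Omega;\mathbb R^{2n})$, where $s=\infty$ is also admitted. Put
$$S(\omega):=\operatorname{gph}N_{C(\omega)},\qquad\mathcal S:=\{w\in Z\mid w(\omega)\in S(\omega)\text{ a.s.}\},$$
and fix $w^0=(z^0,v^0)\in\mathcal S$. For $s=2$, the set $\mathcal S$ is the graph of the normal cone mapping to $\{z\in L^2\mid Az\le b\text{ a.s.}\}$. Let $T(\omega)$ be the contingent cone to $S(\omega)$ at $w^0(\omega)$, and let $\mathcal T$ be the closed cone of its selections in $Z$.

The following objects depend on $\omega$, which we suppress. Let $a_i$ be the rows of $A$ and $I$ the set of indices active at $z^0$. Choose measurable $\lambda_i\ge0$ with $v^0=\sum_{i\in I}\lambda_ia_i$, and put $J=\{i\in I\mid\lambda_i>0\}$. For $I'\subseteq I$ and $I_1\subseteq I_2\subseteq I$, set
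$$\begin{aligned}
K_{I'}&=\{h\mid\langle a_i,h\rangle=0\ (i\in I'),\ \langle a_i,h\rangle\le0\ (i\in I\setminus I')\},\\
\chi(I')&=\{i\in I\mid\langle a_i,h\rangle=0\ \ \forall h\in K_{I'}\},\\
P_{I_1,I_2}&=\operatorname{con}\{a_i\mid i\in\chi(I_2)\setminus I_1\}+\operatorname{span}\{a_i\mid i\in I_1\},\\
Q_{I_1,I_2}&=\{h\mid\langle a_i,h\rangle=0\ (i\in I_1),\ \langle a_i,h\rangle\le0\ (i\in\chi(I_2)\setminus I_1)\},
\end{aligned}$$
where con denotes the convex conic hull. For each fixed scenario, [10, Proposition 3.2] states that
$$N_{S}(w^0)=\bigcup_{J\subseteq I_1\subseteq I_2\subseteq I}P_{I_1,I_2}\times Q_{I_1,I_2}.\tag{8}$$
For measurable index sets $I_1(\cdot)$ and $I_2(\cdot)$, we write $\mathcal P_{I_1,I_2}$ and $\mathcal Q_{I_1,I_2}$ for the sets of $L^{s'}$-selections of these cones.

**Theorem 3.3** *Let $1<s\le\infty$ and put*
$$\mathcal M:=\bigcup_{J\subseteq I_1\subseteq I_2\subseteq I}\mathcal P_{I_1,I_2}\times\mathcal Q_{I_1,I_2},$$
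*where the union runs over all measurable index sets. Then:*

*(i) One has*
$$N^{\rm str}_{\mathcal S}(w^0)=\mathcal M=\bigcup\{\operatorname{dent}\mathcal D\mid\mathcal D\text{ is a minimal normal set of }\mathcal T\}.\tag{9}$$

*(ii) If $\mathcal D$ is a normal set of $\mathcal T$, then so is $\overline{\operatorname{conv}}\,(\mathcal D\cap\mathcal M)$. In particular, $\mathcal D\cap\mathcal M\ne\emptyset$.*

*(iii) $\mathcal M$ is the smallest norm-closed subset of $Y$ with property (ii).*

The first equality in (9) is, in substance, the pointwise description from [11] combined with (8). We include a proof because the same arguments are needed for the other assertions, which are the new ones. Using extremality to obtain strong convergence is a classical idea, see [16]. In finite dimensions, relations between limiting subgradients and families of convex majorants were studied in [15].

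We need two lemmas. The first is the central step.

**Lemma 3.4** *Let $\mathcal T$ be a closed cone in a Banach space and $\mathcal D$ a minimal normal set of $\mathcal T$. Then $\operatorname{dent}\mathcal D\subseteq N^{\rm str}_{\mathcal T}(0)$.*

**Proof.** Let $\eta\in\operatorname{dent}\mathcal D$ and $\varepsilon>0$. It suffices to show that $\eta$ is a $2\varepsilon$-normal to $\mathcal T$ at some point, since that point can be scaled towards the origin. If $\mathcal D\subseteq\mathbb B_\varepsilon(\eta)$, then $\langle\eta,w\rangle\le\varepsilon\|w\|$ on $\mathcal T$, and the origin is such a point.

Otherwise, $\mathcal D':=\overline{\operatorname{conv}}\,(\mathcal D\setminus\mathbb B_\varepsilon(\eta))$ is a nonempty weakly compact subset of $\mathcal D$ that does not contain $\eta$. The functions
$$\varphi(w):=\min_{\zeta\in\mathcal D}\langle\zeta,w\rangle,\qquad\psi(w):=\min_{\zeta\in\mathcal D'}\langle\zeta,w\rangle$$
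are positively homogeneous and have a common Lipschitz constant $R>0$. Moreover, $\varphi\le0$ on $\mathcal T$.

Fix $0<t<\varepsilon/R$. The set $(\mathcal D+t\mathcal D')/(1+t)$ is a convex, weakly compact subset of $\mathcal D$. It does not contain $\eta$, because $\eta$ is an extreme point of $\mathcal D$ and lies outside $\mathcal D'$. By minimality it is not a normal set. Hence some $w\in\mathcal T$ satisfies
$$\varphi(w)+t\psi(w)>0.$$
It follows that $\psi(w)>0$. After scaling, $\psi(w)=1$ and $-\varphi(w)<t$.

Apply Ekeland's principle [4] to the nonnegative function $-\varphi$ on the complete metric space $\mathcal T$. It yields $w'\in\mathcal T$ with $\|w'-w\|\le t/\varepsilon<1/R$ and
$$\varphi(w'')-\varphi(w')\le\varepsilon\|w''-w'\|\qquad\forall w''\in\mathcal T.\tag{10}$$
In particular, $\psi(w')>0$, so $\psi$ is positive on a neighborhood of $w'$.

Let $w''\in\mathcal T$ lie in this neighborhood, and choose $\zeta\in\mathcal D$ with $\langle\zeta,w''\rangle=\varphi(w'')$. Since $\varphi(w'')\le0<\psi(w'')$, we have $\zeta\notin\mathcal D'$, and so $\|\zeta-\eta\|\le\varepsilon$. Using $\langle\zeta,w'\rangle\ge\varphi(w')$ and (10), we obtain
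$$\langle\eta,w''-w'\rangle\le\varphi(w'')-\varphi(w')+\varepsilon\|w''-w'\|\le2\varepsilon\|w''-w'\|.\qquad\blacksquare$$

**Lemma 3.5** *Let $\mathcal U$ be the set of $L^s$-selections of a closed-valued measurable multifunction $U:\Omega\rightrightarrows\mathbb R^{2n}$. If $\eta\in N^{\rm str}_{\mathcal U}(\bar w)$, then $\eta(\omega)\in N_{U(\omega)}(\bar w(\omega))$ almost surely.*

**Proof.** Suppose first that $\eta$ is an $\varepsilon$-normal at $w\in\mathcal U$, with $\varepsilon>0$. Choose $t\in(0,\varepsilon)$ such that $\mathbb E\langle\eta,e\rangle\le2\varepsilon\|e\|_s$ whenever $w+e\in\mathcal U$ and $\|e\|_s\le2t$. Put $u=\eta/|\eta|$, with $u=0$ where $\eta=0$.

Let $w+e$ be a measurable selection of the points of $U$ nearest to $w+tu$ (see [14, 14.6 and 14.17]). From $|tu-e|\le|tu|$ we get
$$|e|^2\le2t\langle u,e\rangle,\qquad|e|\le2t.$$
Consequently,
$$\mathbb E(|\eta||e|^2)\le2t\,\mathbb E\langle\eta,e\rangle\le8\varepsilon t^2 .$$
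Almost surely, $\zeta:=|\eta|(u-e/t)$ is a proximal normal to $U$ at $w+e$. The Cauchy–Schwarz inequality gives
$$\mathbb E|\zeta-\eta|=t^{-1}\mathbb E(|\eta||e|)\le(8\varepsilon\,\mathbb E|\eta|)^{1/2}.$$

Now apply this construction along the sequences in Definition 3.1. Then $w_k+e_k\to\bar w$ and $\zeta_k\to\eta$ in $L^1$. Along a subsequence both converge almost surely, which proves the claim. $\blacksquare$

**Proof of Theorem 3.3.** All conditions imposed below on a single scenario are first order formulas in finitely many real data. By the Tarski–Seidenberg theorem and semialgebraic choice [3, Chapters 2 and 6], the objects we choose can be taken as Borel functions of these data, and hence measurable in $\omega$. In particular, (8) gives
$$\mathcal M=\{\eta\in Y\mid\eta(\omega)\in N_{S(\omega)}(w^0(\omega))\text{ a.s.}\},\tag{11}$$
and this set is norm-closed.

Each $S(\omega)$ is a finite union of polyhedra. Thus there is a measurable $\rho$ with values in $(0,1]$ such that
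$$(S-w^0)\cap\mathbb B_\rho(0)=T\cap\mathbb B_\rho(0)\quad\text{a.s.}\tag{12}$$
Hence $N_T(0)=N_S(w^0)$ almost surely. Lemma 3.5 with $U=S$ shows that the left-hand side of (9) lies in $\mathcal M$. Lemma 3.4, followed by Lemma 3.5 with $U=T$, shows the same for the right-hand side.

For the reverse inclusions, fix $\eta\in\mathcal M$. The set $T(\omega)$ is a finite union of polyhedral cones. It has only finitely many different contingent cones, and near each of its points it coincides with a translate of the contingent cone there. So $\eta(\omega)$ is polar to one of these cones. We can therefore choose measurable $p\in T$ with $|p|\in\{0,1\}$ and $\kappa\in(0,1]$ such that, almost surely,
$$\langle\eta,w-p\rangle\le0\qquad\text{for all }w\in T\text{ with }|w-p|\le\kappa.\tag{13}$$
Taking $w=(1\pm\kappa)p$ shows that $\langle\eta,p\rangle=0$.

*The element $\eta$ is a strong limiting normal.* By (12), the points $w_k:=w^0+\rho p/(2k)$ belong to $\mathcal S$, and they converge to $w^0$. Let $w\in\mathcal S$. By (12) and (13), we have $\langle\eta,w-w_k\rangle\le0$ outside the event
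$$E:=\{|w-w_k|>\kappa\rho/(2k)\}.$$
Thus
$$\mathbb E\langle\eta,w-w_k\rangle\le\|\eta\mathbf 1_E\|_{s'}\|w-w_k\|_s.$$
For fixed $k$ and $w\to w_k$, we have $\mathbb P(E)\to0$. Since $s'<\infty$, the first factor tends to zero. So $\eta$ is a $0$-normal at every $w_k$, which proves the first equality in (9).

*The element $\eta$ is a denting point of a minimal normal set.* Define
$$\mathcal D_\eta:=\{\zeta\in Y\mid\ |\zeta|\le2|\eta|,\ \ \kappa|\zeta-\eta|\le3\langle\zeta,p\rangle\ \text{ a.s.}\}.$$
This set is closed and convex, and it contains $\eta$. It is weakly compact, by reflexivity if $s'>1$ and by the Dunford–Pettis theorem if $s'=1$.

To see that it is a normal set, let $w\in\mathcal T$. Put $\zeta=\eta$ where $\langle\eta,w\rangle\le0$. In the other scenarios, (13) forces $|p|=1$, and we write $w=\tau p+w^\perp$ with $w^\perp\perp p$. Here $w^\perp\ne0$, because $\langle\eta,p\rangle=0$. Also $\kappa\tau\le|w^\perp|$, since otherwise (13) would apply to $w/\tau$ and give $\langle\eta,w\rangle\le0$. In these scenarios put
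$$\zeta=|\eta|\big(\kappa p-w^\perp/|w^\perp|\big).$$
Then
$$|\zeta|\le2|\eta|,\qquad\kappa|\zeta-\eta|\le3\kappa|\eta|=3\langle\zeta,p\rangle,\qquad\langle\zeta,w\rangle=|\eta|(\kappa\tau-|w^\perp|)\le0.$$
Hence $\zeta\in\mathcal D_\eta$ and $\mathbb E\langle\zeta,w\rangle\le0$, as required.

The functional $\zeta\mapsto\mathbb E\langle\zeta,p\rangle$ is nonnegative on $\mathcal D_\eta$ and vanishes there only at $\eta$. Since $p\in\mathcal T$, it follows that
$$\text{every normal set contained in }\mathcal D_\eta\text{ contains }\eta.\tag{14}$$
If $\zeta_k\in\mathcal D_\eta$ and $\mathbb E\langle\zeta_k,p\rangle\to0$, then $\mathbb E(\kappa|\zeta_k-\eta|)\to0$. Thus $\zeta_k\to\eta$ in probability and, by domination, in $L^{s'}$. The functional is therefore bounded away from zero on $\mathcal D_\eta\setminus\mathbb B_\varepsilon(\eta)$ for each $\varepsilon>0$, so that $\eta\in\operatorname{dent}\mathcal D_\eta$. By (14), $\eta$ is then a denting point of every minimal normal set contained in $\mathcal D_\eta$. This completes the proof of (i).

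For (ii), choose a minimal normal set $\mathcal D_0\subseteq\mathcal D$. By (7) and (i),
$$\mathcal D_0\subseteq\overline{\operatorname{conv}}\,(\mathcal D\cap\mathcal M)\subseteq\mathcal D,$$
so the set in the middle is a normal set.

For (iii), let $\mathcal N$ be a norm-closed set with property (ii), and let $\eta\in\mathcal M$. By (14), we have $\eta\in\overline{\operatorname{conv}}\,(\mathcal D_\eta\cap\mathcal N)$. Since $\eta$ is a denting point of $\mathcal D_\eta$, every ball around $\eta$ meets $\mathcal N$. Hence $\eta\in\mathcal N$. $\blacksquare$

**Remark 3.6** For a single scenario, the first equality in (9) is formula (8). The second says that the union in (8) consists exactly of the extreme points of the minimal normal sets.

For a nonatomic $\mathbb P$ and $s<\infty$, Mordukhovich's normal cone to $\mathcal S$ contains $\operatorname{conv}\mathcal M$ by [11]. It thus contains the linear space $\mathcal P_{I,I}\times\mathcal Q_{J,J}$. For $C=\mathbb R_+$ and $w^0=0$, this space is all of $Y$. In contrast, $(r,h)\in\mathcal M$ requires that $rh=0$ or $r\le0\le h$ almost surely.

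By the reduction lemma in [2], $T=\operatorname{gph}N_{K_J}$. So $T$ is the union of the convex cones
$$T_{I'}:=K_{I'}\times\big(\operatorname{span}\{a_i\mid i\in J\}+\operatorname{con}\{a_i\mid i\in I'\setminus J\}\big)\qquad(J\subseteq I'\subseteq I).$$
The next statement extends the convex combination principle of [6, 7] from the orthant to all random polyhedra.

**Corollary 3.7** *Let $s=\infty$. For every measurable $I'$ with $J\subseteq I'\subseteq I$, let $\eta_{I'}\in L^1$ take its values in the polar cone of $T_{I'}$. If the family of all $\eta_{I'}$ is uniformly integrable, then its closed convex hull meets $\mathcal M$.*

**Proof.** The closed convex hull is uniformly integrable, hence weakly compact. Each $w\in\mathcal T$ is a selection of $T_{I'}$ for some measurable $I'$, and then $\mathbb E\langle\eta_{I'},w\rangle\le0$. So the hull is a normal set, and Theorem 3.3(ii) applies. $\blacksquare$

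We now turn to the optimality conditions.

**Proof of Theorem 1.1.** Fix $i$ and the decisions of the other players, and drop the index $i$. Put $w^0=(\bar z,-F(\bar x,\bar z))$.

Let $x\in X$ and $(z,v)\in\mathcal S$ be close to $\bar x$ and $w^0$. Then $(x,z)\in M(u)$ for $u=F(x,z)+v$. By calmness there is a feasible point within distance $2c\|u\|$ of $(x,z)$. Local optimality and the Lipschitz property of $f$ now give a constant $L$ such that
$$f(x,z)+L\|F(x,z)+v\|_s\ge f(\bar x,\bar z)\tag{15}$$
for all such $x$, $z$ and $v$.

Let $\xi$ belong to the convex cone $\Xi$ generated by $X-\bar x$, and let $w=(w_1,w_2)\in\mathcal T$. Put $w^t:=w\mathbf 1_{\{t|w|\le\rho\}}$. By (12) and dominated convergence,
$$w^0+tw^t\in\mathcal S,\qquad w^t\to w\ \text{ in }L^s\ \text{ as }t\downarrow0.\tag{16}$$
Insert $\bar x+t\xi$ and $w^0+tw^t$ into (15), subtract $f(\bar x,\bar z)$, divide by $t$ and let $t\downarrow0$. Since $f$ and $F$ are Lipschitz, we obtain
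$$\sigma(\xi,w):=\max_{g\in\partial f(\bar x,\bar z)}\langle g,(\xi,w_1)\rangle+L\|\nabla_xF\,\xi+\nabla_zF\,w_1+w_2\|_s\ge0,$$
with the derivatives taken at $(\bar x,\bar z)$.

The function $\sigma$ is sublinear and Lipschitz on the whole space. Put $\tilde\sigma(w):=\inf_{\xi\in\Xi}\sigma(\xi,w)$. Then $\tilde\sigma(0)=0$, so $\tilde\sigma$ is finite, sublinear and Lipschitz on $Z$. It is nonnegative on $\mathcal T$. Since $Z$ is reflexive, $\mathcal D:=-\partial\tilde\sigma(0)$ is weakly compact, and
$$\min_{\eta\in\mathcal D}\langle\eta,w\rangle=-\tilde\sigma(w)\le0\qquad\forall w\in\mathcal T.$$
Thus $\mathcal D$ is a normal set, and Theorem 3.3(ii) provides $\eta=(r,h)\in\mathcal D\cap\mathcal M$.

Because $\eta\in\mathcal D$, the origin minimizes the continuous convex function $\sigma(\xi,w)+\langle\eta,w\rangle$ over $\Xi\times Z$. The sum and chain rules of convex analysis yield $(g_x,g_z)\in\partial f(\bar x,\bar z)$ and $\bar v\in L^{s'}$ with
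$$0\in g_x+(\nabla_xF)^*\bar v+N_X(\bar x),\qquad0=g_z+(\nabla_zF)^*\bar v+r,\qquad0=\bar v+h.$$
The first relation is (2). By (11), the other two give (3). $\blacksquare$

Polyhedrality enters this proof only through (12), and it can be weakened. A set $S$ is *derivable* at $w^0$ if $\operatorname{dist}(w^0+tw,S)=o(t)$ for every contingent direction $w$. Closed semialgebraic sets have this property at all their points.

**Corollary 3.8** *Theorem 1.1 remains true for a measurable multifunction $C$ with closed convex values, provided that $\operatorname{gph}N_{C(\omega)}$ is almost surely derivable at $(\bar z(\omega),-F(\bar x,\bar z)(\omega))$.*

**Proof.** The multifunctions $S$ and $T$ are measurable by [14, Theorem 14.26]. For $w\in\mathcal T$, let $w^0+tw^t$ be a measurable selection of the points of $S$ nearest to $w^0+tw$. Then $|w^t-w|\le|w|$, and $w^t\to w$ almost surely. So (16) holds.

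By (7) and Lemmas 3.4 and 3.5, every normal set of $\mathcal T$ contains an $\eta$ with $\eta\in N_T(0)$ almost surely. Finally, $N_T(0)\subseteq N_S(w^0)$ by [14, Proposition 6.27]. The preceding proof now applies unchanged. $\blacksquare$

**Remark 3.9** Let $s=2$, and let $F(x,\cdot)$ be Lipschitz and strongly monotone on $L^2$ with a modulus $\mu>0$ independent of $x$. Then the equilibrium constraint has a unique solution $z(x)$. Monotonicity gives $\|z-z(x)\|\le\|u\|/\mu$ for $(x^i,z)\in M_i(u)$, so calmness is automatic, however $F$ couples the scenarios.

In contrast to the finite case, affine data do not make calmness dispensable. Take $\Omega=(0,1)$ with Lebesgue measure, $C=\mathbb R$, $F(z)(\omega)=\omega z(\omega)$ and $f(z)=\mathbb Ez$. The only feasible point is $z=0$, and (3) would require the nonintegrable multiplier $\bar v(\omega)=-1/\omega$.

## 4 Application to the spot market

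### 4.1 Verification of calmness

In [10, Lemma 4.1], a constraint qualification is verified for deterministic demand, acyclic networks and interior solutions. Calmness needs none of these restrictions.

**Lemma 4.1** *Under (5), the multifunctions (1) associated with (6) are calm at every feasible point.*

**Proof.** Fix admissible bids and a scenario. Let $F(z)$ denote the first term in (4), and suppose that $u\in F(z)+N_G(z)$ with $z=(q,y)$. Let $q'$ be the unique optimal generation for these bids.

The system $By'\ge d-q'$, $-\hat y\le y'\le\hat y$ is solvable, and $y$ violates it by at most $|q-q'|$. By Hoffman's error bound there is $z'=(q',y')\in G$ with
$$|z-z'|\le H|q-q'|,$$
where $H$ depends only on $B$. Since the costs do not depend on the flow, $z'$ solves (4). Monotonicity of $N_G$ gives
$$2\check\beta|q-q'|^2\le\langle F(z)-F(z'),z-z'\rangle\le\langle u,z-z'\rangle\le H|u||q-q'|.$$
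Hence $|z-z'|\le H^2|u|/(2\check\beta)$. The constant does not depend on the scenario, and $z'$ can be chosen measurably. Taking $L^2$-norms proves the claim. $\blacksquare$

### 4.2 M-stationary solutions for arbitrary demand distributions

Given a solution of (6), we form the index sets and cones of Section 3 for the polyhedron $G(\omega)$, with
$$z^0=(\bar q,\bar y),\qquad v^0=-(\bar\alpha+2[\operatorname{diag}\bar\beta]\bar q,\,0).$$
Let $e_i$ be the $i$-th unit vector of $\mathbb R^N$.

**Theorem 4.2** *Assume (5), and let $(\bar\alpha,\bar\beta,\bar q,\bar y)$ be a solution to (6). For each generator $i$ there exist $\theta\in\partial\mathcal R_i(\bar\ell_i)$, a multiplier $(v,v')\in L^2(\Omega;\mathbb R^N\times\mathbb R^m)$ and measurable index sets $J\subseteq I_1\subseteq I_2\subseteq I$ such that*
$$\mathbb E\Big[(\theta\bar q_i-v_i)\big(\alpha_i-\bar\alpha_i+2\bar q_i(\beta_i-\bar\beta_i)\big)\Big]\le0\qquad\forall(\alpha_i,\beta_i)\in X_i\tag{17}$$
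*and, almost surely,*
$$-(g,0)\in P_{I_1,I_2},\qquad-(v,v')\in Q_{I_1,I_2},\tag{18}$$
*where*
$$g:=2[\operatorname{diag}\bar\beta]v+\theta\big(\gamma_i-\bar\alpha_i+2(\delta_i-2\bar\beta_i)\bar q_i\big)e_i.$$

**Proof.** By Section 2 and Lemma 4.1, Theorem 1.1 applies. The directional derivative of $\mathcal R_i(\ell_i)$ is the support function of $\{\theta\nabla\ell_i\mid\theta\in\partial\mathcal R_i(\bar\ell_i)\}$, and we take this set as $\partial f_i$. We have
$$\nabla_{(\alpha_i,\beta_i)}\ell_i=-\bar q_i\,(1,2\bar q_i),\qquad(\nabla_{(\alpha_i,\beta_i)}F)^*(v,v')=v_i\,(1,2\bar q_i).$$
Hence (2) becomes (17). By (8), condition (3) becomes (18). $\blacksquare$

At an interior solution in the sense of [10], condition (18) reduces to $v+Bv'=0$ and $B^Tg=0$. Suppose in addition that the generators are risk neutral, that $\beta=\delta$, and that they bid deterministic linear coefficients with $|\bar\alpha_i|<\hat\alpha$. Then (17) reads $\mathbb Ev_i=\mathbb E\bar q_i$. For finitely many scenarios, these are relations (30), (33) and (34) of [10], after the multipliers are weighted by the scenario probabilities.

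### 4.3 Explicit calculation for a network with two nodes

Let $N=2$, $m=1$, $B=(1,-1)^T$ and $\beta=\delta$. Suppose that the total demand $\Delta=d_1+d_2$ has a density. Generator 2 bids its true costs. Generator 1 is risk neutral and observes the scenario. Its linear coefficient is subject to (5) and to a cap $\mathbb E\alpha_1\le a$.

We look for M-stationary points with $0<\bar\alpha_1<\hat\alpha$ at which no bound on $q$ or $y$ is active, except possibly $q_2\ge0$. At such a point both nodes have the price $\pi=\bar\alpha_1+2\delta_1\bar q_1>0$, and (4) gives
$$\bar q_1+\bar q_2=\Delta,\qquad0\le\bar q_2\ \perp\ \gamma_2+2\delta_2\bar q_2-\pi\ge0.$$

Condition (17) says that $v_1=\bar q_1-\lambda$ for a constant $\lambda\ge0$ with $\lambda(a-\mathbb E\bar\alpha_1)=0$. In (18) we have $v_2=-v_1$. With $\bar\delta:=\delta_1+\delta_2$, the coefficient of the row belonging to $q_2\ge0$ is
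$$\nu=g_2-g_1=\pi-\gamma_1-2\bar\delta v_1.$$
The active rows are linearly independent, so (18) amounts to three cases:

- If $\bar q_2>0$, then $\nu=0$.
- If $\bar q_2=0$ and $\pi<\gamma_2$, then $v_1=0$.
- If $\bar q_2=0$ and $\pi=\gamma_2$, then $\nu v_1=0$, or both $\nu$ and $v_1$ are positive.

Put $\Delta^*:=\lambda+(\gamma_2-\gamma_1)/(2\bar\delta)$. Where $\bar q_2=0$, we have $v_1=\Delta-\lambda$, which is almost surely nonzero. The second case therefore has probability zero. In the third case $\nu=2\bar\delta(\Delta^*-\Delta)$, so $\lambda<\Delta<\Delta^*$ almost surely. In the first case, the equation $\nu=0$ determines $\bar q_2$ and forces $\Delta>\Delta^*$. Altogether,
$$\bar q_2=\frac{\bar\delta}{\bar\delta+\delta_2}\,(\Delta-\Delta^*)^+,\qquad\bar\alpha_1=\gamma_2-2\delta_1\Delta+2\bar\delta\bar q_2,\qquad0\le\lambda\le\operatorname{ess\,inf}\Delta.\tag{19}$$
The function $\bar\alpha_1$ is pointwise nonincreasing in $\lambda$. Hence the conditions $\mathbb E\bar\alpha_1\le a$ and $\lambda(a-\mathbb E\bar\alpha_1)=0$ leave at most one M-stationary point of the kind considered.

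Strict complementarity fails on the whole event $\{\Delta\le\Delta^*\}$, where generator 1 bids just low enough to keep its rival out. This event can have positive probability although the demand has a density.

With Mordukhovich's cone in $L^2$ in place of $\mathcal M$, the third case would impose no condition, by Remark 3.6. One could then take $\lambda=0$ and reset $\bar q_2$ to zero on an arbitrary event, with $\bar\alpha_1$ still given by the second formula in (19). Every such point that respects the cap and the assumed bounds would pass that weaker test. The scenario-wise conditions exclude all of them except (19).
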